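# Multistage convex programs need not have minimal state spaces

Claude

*Autonomous unpublished manuscript*

When auxiliary controls are admitted, a convex function of decisions taken over $N$ periods can be expressed in many ways as the cost in a convex problem of discrete-time optimal control. Each way has its own sequence of state dimensions, and we study the set of these sequences. For three periods, every nonempty upward closed set of pairs of integers $\geq 2$ is shown to arise from a polyhedral function. For $N$ periods, a nonempty upward closed subset of $\{2,3,\dots\}^{N-1}$ arises exactly if it is described by conditions on at most two times each. In general it arises up to a factor depending only on $N$. In particular, two state variables may suffice at any one chosen time, although every convex formulation needs a prescribed large number at all times but one.

Keywords: multistage convex programming, discrete-time optimal control, state dimension, minimal realization, costates, sign patterns.

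## 1. Realizations and Their State Dimensions

Our subject is the number of state variables that a multistage convex program requires. In Rockafellar's model $(\mathscr P)$ [1], the dimension $n_\tau$ of the state may change with time. As observed there, this lets the model absorb any deterministic decision process, because the record of all past decisions can serve as the state. That record is usually wasteful. We ask whether there is a most economical state: a single convex formulation in which every $n_\tau$ is as small as it is in any other.

For linear systems the answer is yes. The least dimension at each time is a rank, and one realization attains all these ranks [3], [4], [5]. The corresponding statement fails for nonlinear codes [6] and on a cyclic time axis [7], and bounds obtained one time at a time can be weak for nondeterministic automata [8]. Those examples do not decide the convex case, where trajectories can be averaged and the quantity counted is a dimension. The nearest work in optimization appears to be that of Griewank and Toint [9], who ask when a convex sum of nonconvex terms can be rewritten locally with convex terms in the same variables.

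We shall show that the answer is no, already for three-stage linear programming. More is true: among dimensions $\geq2$, the tradeoff between two times can be prescribed at will (Theorem 4.1). A tradeoff among any number of times can be prescribed up to a factor depending on $N$ (Theorem 4.4). The formulations we construct are polyhedral, while the lower bounds hold against all convex formulations.

The proof borrows three ideas. Feasible points are compared with valid inequalities through their slacks, as in Yannakakis [10]. Low rank is excluded by counting sign patterns, as in Alon, Frankl and Rödl [11]. For conditions on three or more times, we use a Borsuk–Ulam argument on a product of spheres, of the kind familiar from mass partitions [13].

DEFINITION 1.1. Let $N\geq2$, and let $\Phi$ be a proper convex function of $w=(w_1,\dots,w_N)$, where each decision $w_\tau$ is a finite-dimensional vector. A *realization* of $\Phi$ is a representation

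$$\Phi(w)=\inf_x\ \sum_{\tau=1}^N f_\tau(x_{\tau-1},w_\tau,x_\tau),\qquad x_\tau\in\mathbb R^{n_\tau},\quad n_0=n_N=0, \tag{1.1}$$

with each $f_\tau$ proper and convex. Its *profile* is $(n_1,\dots,n_{N-1})$, and $\mathscr N(\Phi)$ denotes the set of all profiles. The sum in (1.1) is the *cost* of the trajectory $(w,x)$, which is *feasible* if its cost is finite.

The set $\mathscr N(\Phi)$ is nonempty. It is also upward closed, since idle state variables can be added.

A realization by lower semicontinuous functions has the form $(\mathscr P)$, with $u_\tau=(w_\tau,x_\tau)$, $A_\tau=0$, $B_\tau=[0\ \ I]$ and $C_\tau=I$. When the functions are polyhedral, it is a multistage linear program.

Conversely, take any problem $(\mathscr P)$ without an endpoint control. Let $w_\tau$ be an affine function of $(x_{\tau-1},u_\tau)$, and suppose $\Phi(w)$ is the infimum of the objective for given $w$. Merge the endpoint cost into the last stage, minimize out the remaining variables of each stage, and assign $\infty$ to triples lying on no feasible trajectory. The result is a realization with the same $n_1,\dots,n_{N-1}$. This is why Definition 1.1 asks for neither semicontinuity nor attainment. An endpoint control $u_e\in\mathbb R^{k_e}$ can be carried in the state, so in its presence our lower bounds apply to $n_\tau+k_e$.

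EXAMPLE 1.2. Let $\Phi(w)=\frac12w\cdot Qw$ with $Q$ positive definite. Split $w=(w',w'')$ after time $\tau$, and let $r_\tau$ be the rank of the off-diagonal block $Q_{21}$. Then $(r_1,\dots,r_{N-1})$ is the least element of $\mathscr N(\Phi)$.

To attain it, write $Q=K^*K$ with $K$ lower triangular. Then $Q_{21}=K_{22}^*K_{21}$, so $K_{21}$ has rank $r_\tau$. The causal map $w\mapsto Kw$ therefore has a linear realization with these state dimensions [3], and $\Phi=\frac12\sum_\tau|(Kw)_\tau|^2$.

For the lower bound, take an $r_\tau$-dimensional subspace on which the form $w''\cdot Q_{21}w'$ is negative definite. On the boundary of a centrally symmetric polytope spanning this subspace, $\Phi(w',-w'')\geq\Phi(w)+\eta$ for some $\eta>0$. In any realization, interpolating nearly optimal trajectories over a fine triangulation of this boundary gives a continuous choice $x(w)$ of cost less than $\Phi(w)+\eta$. If $n_\tau<r_\tau$, the Borsuk–Ulam theorem gives $x_\tau(w)=x_\tau(-w)$ for some $w$. Exchanging the tails of these two trajectories yields $2\Phi(w',-w'')<2\Phi(w)+2\eta$, a contradiction.

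## 2. Costates and Systems of Inequalities

The first fact we need is a form of the temporal decomposition in [1, §4]. The slack of an affine minorant of $\Phi$ accumulates monotonically in time.

PROPOSITION 2.1. *Suppose $\Phi(w)\geq\omega\cdot w+\omega_0$ for all $w$. For any realization there are affine functions $V_\tau$ on $\mathbb R^{n_\tau}$ such that, along every feasible trajectory, the numbers*

$$E_\tau=\sum_{\sigma\leq\tau}\big[f_\sigma(x_{\sigma-1},w_\sigma,x_\sigma)-\omega_\sigma\cdot w_\sigma\big]-V_\tau(x_\tau)$$

*satisfy*

$$0\leq E_1\leq\dots\leq E_{N-1}\leq\operatorname{cost}(w,x)-\omega\cdot w-\omega_0. \tag{2.1}$$

Proof. Let $F_\tau$ be the projection of the convex set of feasible trajectories on the variables of stage $\tau$. Redefining $f_\tau$ as $\infty$ outside $F_\tau$ changes no costs. A relative interior point of the set of feasible trajectories projects into every $\operatorname{ri}F_\tau$ [2, Thm. 6.6]. Thus the primal constraint qualification of [1] now holds.

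Give each stage its own copies of its two states, and minimize $\sum_\tau[f_\tau-\omega_\tau\cdot w_\tau]$ over the subspace where the copies agree. The infimum is finite and at least $\omega_0$. Fenchel's theorem [2, Thm. 31.1] supplies vectors $y_\tau\in\mathbb R^{n_\tau}$ for which the numbers

$$\gamma_\tau=\inf\{f_\tau(x_{\tau-1},w_\tau,x_\tau)-\omega_\tau\cdot w_\tau+y_{\tau-1}\cdot x_{\tau-1}-y_\tau\cdot x_\tau\}$$

are finite and have sum at least $\omega_0$. Take $V_\tau(x_\tau)=y_\tau\cdot x_\tau+\gamma_1+\dots+\gamma_\tau$. ∎

PROPOSITION 2.2. *Let $\Pi,\Pi'$ be linear maps such that $\Pi w_\tau=\Pi'w_{\tau+1}$ on $\operatorname{dom}\Phi$, and suppose this common value ranges over all of $\mathbb R^2$. Then every realization has $n_\tau\geq2$. After an invertible affine change of state coordinates, the first two coordinates of $x_\tau$ equal $\Pi w_\tau$ on all feasible trajectories.*

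Proof. If two feasible trajectories have the same $x_\tau$, the head of one can be joined to the tail of the other. They therefore have the same value of $\Pi w_\tau$. This value is thus a function of $x_\tau$. The function has a convex graph, so it extends to an affine map $\mathbb R^{n_\tau}\to\mathbb R^2$, which is surjective by assumption. ∎

We next isolate a finite system of inequalities modeled on (2.1).

DEFINITION 2.3. A *test* consists of a nonempty set of times $C=\{\tau_1<\dots<\tau_k\}\subset\{1,\dots,N-1\}$, integers $m_\tau\geq1$ and $r_\tau\geq0$ for $\tau\in C$, and a number $\varepsilon>0$.

Its *label vectors* are the elements $t$ of $T=\prod_{\tau\in C}\{0,\dots,m_\tau\}$. Its *patterns* are the families $s=(s_\tau)_{\tau\in C}$ of maps $s_\tau:\{0,\dots,m_\tau\}\to\{0,1\}$. The set of patterns is denoted by $S$.

Let $V=(V_{\tau t})$ be a family of affine functions on the spaces $\mathbb R^{r_\tau}$, indexed by $\tau\in C$ and $t\in T$. We say that $V$ *accommodates* $s$ if there exist $c_\tau\in\mathbb R$ and $\theta_\tau\in\mathbb R^{r_\tau}$ such that the numbers

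$$e_\tau(t)=c_\tau-V_{\tau t}(\theta_\tau)-s_\tau(t_\tau) \tag{2.2}$$

satisfy, for every $t\in T$,

$$e_{\tau_1}(t)\geq-\varepsilon,\qquad e_{\tau_{i+1}}(t)\geq e_{\tau_i}(t)-\varepsilon\quad(i<k),\qquad e_{\tau_k}(t)\leq k-1+\varepsilon. \tag{2.3}$$

The test is *decisive* if no family $V$ accommodates all patterns.

The idea is that a time with too small an $r_\tau$ cannot cancel every $s_\tau$, and so uses up one unit of slack. There are $k$ times and only $k-1$ units.

PROPOSITION 2.4. *A test is decisive if $k\leq2$, $m_\tau=r_\tau+1$ for $\tau\in C$, and $\varepsilon\leq1/(10\max_\tau m_\tau)$.*

Proof. Suppose $V$ accommodates all patterns. Fix a solution for each $s$, and write $e_\tau(s,t)$ for the numbers (2.2). For fixed $\tau$ they lie in an interval of length $k-1+(k+1)\varepsilon$.

Fix $\tau\in C$, and take any label vectors $t^0,\dots,t^{m_\tau}$ with $t^j_\tau=j$. The gradients of the functions $V_{\tau t^j}$ are $r_\tau+2$ points in $\mathbb R^{r_\tau}$. Hence there is a vector $\lambda$ with $\sum\lambda_j=0$ and $\sum|\lambda_j|=2$ such that $\sum\lambda_jV_{\tau t^j}$ is constant.

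Let $s,s'$ be any patterns for which $s_\tau$ is the indicator of $\{\lambda_j<0\}$ and $s'_\tau$ is the indicator of $\{\lambda_j>0\}$. Then (2.2) gives

$$\sum_j\lambda_j\big[e_\tau(s,t^j)-e_\tau(s',t^j)\big]=2. \tag{2.4}$$

If $k=1$, the left side is at most $4\varepsilon<2$, which is a contradiction.

Let $k=2$. Each bracket in (2.4) has absolute value at most $1+3\varepsilon$. For an index $j$ maximizing $|\lambda_j|$ we have $|\lambda_j|\geq2/(m_\tau+1)$, and therefore

$$(\operatorname{sgn}\lambda_j)\big[e_\tau(s,t^j)-e_\tau(s',t^j)\big]\geq1-3m_\tau\varepsilon\geq0.7. \tag{2.5}$$

Call $t$ *marked at* $\tau_1$ if some choice of $s_{\tau_1}$ forces $e_{\tau_1}(s,t)\geq0.6$, whatever $s_{\tau_2}$ may be. Call it *marked at* $\tau_2$ if some choice of $s_{\tau_2}$ forces $e_{\tau_2}(s,t)\leq0.4$, whatever $s_{\tau_1}$ may be. Since $e_{\tau_1}\geq-0.1$ and $e_{\tau_2}\leq1.1$, inequality (2.5) shows that $t^j$ is marked at $\tau$.

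Thus every selection $t^0,\dots,t^{m_\tau}$ contains a marked vector. It follows that, for some label $j_\tau$, all $t$ with $t_\tau=j_\tau$ are marked at $\tau$. The vector $t=(j_{\tau_1},j_{\tau_2})$ is then marked at both times. For a suitable $s$ we get $e_{\tau_1}(s,t)\geq0.6$ and $e_{\tau_2}(s,t)\leq0.4$, contrary to (2.3). ∎

PROPOSITION 2.5. *A test with any $k$ is decisive if $m_\tau>k2^{k-1}(r_\tau+1)$ for $\tau\in C$ and $\varepsilon<1/(k+1)$.*

Proof. Fix $V$. For $\sigma\in C$, let $\lambda_\sigma$ range over the vectors in $\mathbb R^{m_\sigma+1}$ with sum $0$ and $\ell_1$-norm $2$. These form a sphere of dimension $m_\sigma-1$. For each of the $k2^{k-1}$ pairs $(\tau,A)$ with $\tau\in A\subset C$, put

$$\Gamma_{\tau A}(\lambda)=\sum_{t\in T}\ \prod_{\sigma\in A}\lambda_\sigma(t_\sigma)\prod_{\sigma\in C\setminus A}|\lambda_\sigma(t_\sigma)|\ V_{\tau t}.$$

This continuous map takes values in a space of dimension $r_\tau+1$. It is odd in $\lambda_\sigma$ for $\sigma\in A$, and even in the other variables.

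Together the maps $\Gamma_{\tau A}$ form a section of a sum of line bundles over $\prod_\sigma\mathbb RP^{m_\sigma-1}$. The mod 2 cohomology ring of this space is $\mathbb F_2[\eta_\sigma]/(\eta_\sigma^{m_\sigma})$, and the top Stiefel–Whitney class of the bundle is

$$\prod_{(\tau,A)}\Big(\sum_{\sigma\in A}\eta_\sigma\Big)^{r_\tau+1}.$$

Order monomials lexicographically, giving priority to variables with larger $r_\sigma$. The leading variable $\eta_\sigma$ of the factor indexed by $(\tau,A)$ has $r_\sigma\geq r_\tau$. Its exponent in the leading monomial of the product is therefore at most $k2^{k-1}(r_\sigma+1)<m_\sigma$. Hence the class is nonzero. A bundle with a nowhere vanishing section has zero top class [14, §4], so all the $\Gamma_{\tau A}$ vanish at some $\lambda$.

The parts $\lambda_\sigma^\pm=(|\lambda_\sigma|\pm\lambda_\sigma)/2$ are probability vectors. For $0\le i\le k$, let $\pi_i$ denote expectation on $T$ under the product of $\lambda^-_{\tau_1},\dots,\lambda^-_{\tau_i}$ and $\lambda^+_{\tau_{i+1}},\dots,\lambda^+_{\tau_k}$. The difference between the $\pi_{i-1}$-average and the $\pi_i$-average of $V_{\tau_it}$ is a linear combination of the $\Gamma_{\tau_iA}(\lambda)$, so it is zero.

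Take $s_\sigma$ to be the indicator of $\{\lambda_\sigma>0\}$. If $V$ accommodated $s$, we would have

$$\pi_i(e_{\tau_i})=\pi_{i-1}(e_{\tau_i})+1\geq\pi_{i-1}(e_{\tau_{i-1}})+1-\varepsilon,$$

where $e_{\tau_0}=0$. This gives $k(1-\varepsilon)\leq k-1+\varepsilon$, contrary to the choice of $\varepsilon$. ∎

In the construction below, each point will carry only one pattern. We compensate by using many points, which must share comparatively few affine functions.

Consider the grid $P=\{1,\dots,L\}^T$. A *line of direction* $t$ is a set of $L$ grid points that differ only in the coordinate $t$. Write $\ell(p,t)$ for the line of direction $t$ through $p$.

PROPOSITION 2.6. *For a decisive test there is an $L\geq2$ with the following property. Given any vectors $z_p\in\mathbb R^2$ for $p\in P$, one can choose patterns $s^p$ such that, whatever linear functions $W_{\tau\ell}$ on $\mathbb R^{r_\tau}\times\mathbb R^2$ are assigned to the times $\tau\in C$ and the lines $\ell$, there is a point $p$ at which the family*

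$$V_{\tau t}=W_{\tau,\ell(p,t)}(\,\cdot\,,z_p) \tag{2.6}$$

*fails to accommodate $s^p$.*

Proof. By the Tarski–Seidenberg theorem, the families accommodating a given pattern form a semialgebraic set. There is therefore a finite list of polynomials in the coefficients of $V$, depending only on the test, whose signs determine which patterns $V$ accommodates.

Let $D=|T|$. Substituting (2.6) at every $p$ gives $q=\Theta(L^D)$ polynomials of degree at most $d$, where $d$ is independent of $L$. Their variables are the $v=\Theta(L^{D-1})$ coefficients of the functions $W_{\tau\ell}$.

For $q\geq v\geq2$, such polynomials take at most $(50dq/v)^v$ sign vectors in $\{-,0,+\}^q$ [12, Thm. 6.2.1]. Here that number is $\exp O(L^{D-1}\log L)$, uniformly in the $z_p$.

Each sign vector determines the accommodated patterns at every point. At least one pattern is missing at each point, because the test is decisive. The number of assignments $(s^p)$ accommodated everywhere by some $W$ is consequently at most

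$$(|S|-1)^{L^D}\exp O(L^{D-1}\log L).$$

For large $L$ this is less than the total number $|S|^{L^D}$ of assignments. ∎

## 3. Construction of a Polyhedral Objective

Fix finitely many decisive tests, indexed by $\nu=1,\dots,J$. Their data carry a superscript $\nu$, and $P^\nu$ is the grid furnished by Proposition 2.6.

The objective will contain a convex term at each time. This term can be split into convex past and future parts if either the state is enlarged or a further convex function is added to it. Test $\nu$ will have only $k^\nu-1$ copies of that function to distribute among its $k^\nu$ times.

Choose an integer $m\geq1$ bounding all the $m^\nu_\tau$, and a positive integer $H$ exceeding all the numbers $(L^\nu+1)^{|T^\nu|}$. Put

$$Y=m(J+1)H,\qquad \delta=1/(2m).$$

Give the elements $t\in T^\nu$ the weights $\chi_t=1,\,L^\nu+1,\,(L^\nu+1)^2,\dots$, in any order. With the convention $t_\tau=0$ for $\tau\notin C^\nu$, define for $p\in P^\nu$ and $\tau=1,\dots,N-1$

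$$\xi(p)=\nu H+\sum_t\chi_tp_t,\qquad \zeta_\tau(p)=3\nu Y+\sum_t\chi_tp_tt_\tau. \tag{3.1}$$

The $\xi(p)$ are distinct integers strictly between $\nu H$ and $(\nu+1)H$. Along a line of direction $t$, the integer $\zeta_\tau(p)-t_\tau\xi(p)$ is constant. The points $(\xi(p),\zeta_\tau(p))$ lie in the rectangle

$$\Omega^\nu=[\nu H,(\nu+1)H]\times[3\nu Y,3\nu Y+mH],$$

and on this rectangle

$$|\zeta-j\xi-3\nu Y|\leq Y\quad\text{for }j=0,\dots,m. \tag{3.2}$$

Attach to each $p\in P^\nu$ the ramp

$$\phi_p(\xi)=M_p\,\delta^{-1}\max\{\xi-\xi(p)+\delta,\,0\},$$

and let $\rho^\nu=\sum_{p\in P^\nu}\phi_p$. Then

$$\rho^\nu(\xi(p))=M_p+R_p,$$

where $R_p$ is the contribution of the points $p'\in P^\nu$ with $\xi(p')<\xi(p)$. We choose the $M_p$ in order of increasing $\xi(p)$, so large that

$$1+NR_p\leq\varepsilon^\nu M_p. \tag{3.3}$$

We then choose the patterns $s^p$ by Proposition 2.6, taking $z_p=(\xi(p),1)/M_p$. Note that the ramps of test $\nu$ are affine on $\Omega^\mu$ when $\mu\neq\nu$.

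We also need convex functions that are flat along the lines of one slope but contain the kinks of $\rho^\nu$ elsewhere. Let $I^\nu$ be the set of integers within distance $Y$ of $3\nu Y$, and put

$$G_-^\nu(z)=\max_{n\in I^\nu}\{2nz-n^2\},\qquad G_+^\nu(z)=\max_{n\in I^\nu}\{2nz-n^2+|z-n|\}.$$

Take $\bar\rho>0$ with $\rho^\nu\leq\bar\rho$ on $\Omega^\nu$ for all $\nu$, and take $\Lambda>2\bar\rho/\delta$. For $j=0,\dots,m$ define on $\mathbb R^2$ the polyhedral convex function

$$g^\nu_j(\xi,\zeta)=\max\big\{\Lambda G_-^\nu(\zeta-j\xi),\ \ \Lambda G_+^\nu(\zeta-j\xi)+\rho^\nu(\xi)-\bar\rho\big\}. \tag{3.4}$$

PROPOSITION 3.1.

(a) *The function $g^\nu_j$ is constant on the intersection of $\Omega^\nu$ with any line $\zeta-j\xi=n$, $n$ an integer. It is affine on $\Omega^\mu$ for $\mu\neq\nu$.*

(b) *Suppose $i\neq j$ and $\xi$ is a kink of $\rho^\nu$. Then every point $(\xi,\zeta)$ has a neighborhood on which $g^\nu_i-\rho^\nu$ or $g^\nu_j-\rho^\nu$ is convex.*

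Proof. Write $2nz-n^2=z^2-|z-n|^2$. This shows that a point of $I^\nu$ nearest to $z$ attains the maxima defining both $G^\nu_-$ and $G^\nu_+$. Thus

$$G_+^\nu(z)-G_-^\nu(z)=\operatorname{dist}(z,I^\nu),$$

and $G_+^\nu$ is affine on each of the two half-lines outside the convex hull of $I^\nu$.

At a point of $\Omega^\nu$ where $\zeta-j\xi$ is an integer, this distance is zero by (3.2). The first entry in (3.4) is then the maximum, which proves the first assertion of (a).

Since $\rho^\nu\geq0$, the second entry is strictly larger wherever $\operatorname{dist}(\zeta-j\xi,I^\nu)\geq\delta/2$. On $\Omega^\mu$ the value $\zeta-j\xi$ stays on one side of $I^\nu$, at distance at least $Y$. This proves the rest of (a).

At a kink, $\xi+\delta$ is an integer. Since $\delta\leq|i-j|\delta\leq\frac12$, the number $(i-j)\xi$ is at distance at least $\delta$ from the integers. One of $\zeta-i\xi$ and $\zeta-j\xi$ is therefore at distance at least $\delta/2$ from $I^\nu$. The corresponding function is given by the second entry of (3.4) throughout a neighborhood, and (b) follows. ∎

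For $\tau\in C^\nu$ and $j=0,\dots,m$, put $j'=\min\{j,m^\nu_\tau\}$ and

$$h^\nu_{\tau j}=\sum_{p\in P^\nu}s^p_\tau(j')\phi_p,\qquad \alpha^\nu_{\tau j}=g^\nu_{j'}-h^\nu_{\tau j},\qquad \beta^\nu_{\tau j}=g^\nu_{j'}+h^\nu_{\tau j}. \tag{3.5}$$

For $\tau\notin C^\nu$, let all three functions be zero.

PROPOSITION 3.2. *For all $i$ and $j$, the functions $\beta^\nu_{\tau j}$, $\ \alpha^\nu_{\tau i}+\rho^\nu$ and $\alpha^\nu_{\tau i}+\beta^\nu_{\tau j}$ are polyhedral convex on $\mathbb R^2$.*

Proof. All are piecewise affine, so only convexity is in question, and we may suppose $\tau\in C^\nu$. Both $h^\nu_{\tau j}$ and $\rho^\nu-h^\nu_{\tau j}$ are sums of ramps, which settles the first two functions.

The third equals $2g^\nu_{j'}$ if $i'=j'$. If $i'\neq j'$, it is locally convex away from the kinks of $\rho^\nu$, because the ramps are locally affine there. To treat a point above a kink, write it as

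$$(g^\nu_{i'}+g^\nu_{j'}-\rho^\nu)+(\rho^\nu-h^\nu_{\tau i})+h^\nu_{\tau j}$$

and apply Proposition 3.1(b). Being locally convex everywhere, it is convex. ∎

We can now write down the objective. The decision at stage $\tau$ is

$$w_\tau=(\xi_\tau,\ \zeta'_{\tau-1},\ b_{\tau-1},\ \zeta_\tau,\ a_\tau), \tag{3.6}$$

where $a_\tau,b_\tau\in\mathbb R^{m+1}$ and the other components are scalars. The components $\zeta'_0,b_0,\zeta_N,a_N$ are omitted.

Put $\alpha_{\tau j}=\sum_\nu\alpha^\nu_{\tau j}$ and $\beta_{\tau j}=\sum_\nu\beta^\nu_{\tau j}$. When $\xi_1=\dots=\xi_N=\xi$ and $\zeta'_\tau=\zeta_\tau$ for all $\tau$, define

$$\Phi(w)=\sum_\nu(k^\nu-1)\rho^\nu(\xi)+\sum_{\tau=1}^{N-1}\max_{0\le i,j\le m}\big\{a_{\tau i}+b_{\tau j}+(\alpha_{\tau i}+\beta_{\tau j})(\xi,\zeta_\tau)\big\}. \tag{3.7}$$

Otherwise let $\Phi(w)=\infty$. By Proposition 3.2 this is a proper polyhedral convex function.

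THEOREM 3.3. *The function (3.7), built from the given decisive tests, has the following properties.*

(a) *Every profile has $n_\tau\geq2$ for all $\tau$.*

(b) *For every profile and every $\nu$, there is a time $\tau\in C^\nu$ with $n_\tau\geq r^\nu_\tau+3$.*

(c) *Suppose all $n_\tau\geq2$, and for every $\nu$ there is a time $\tau\in C^\nu$ with $n_\tau\geq m^\nu_\tau+2$. Then $n$ is the profile of a polyhedral realization.*

Proof. For (a), apply Proposition 2.2 to the identity $(\xi_\tau,\zeta_\tau)=(\xi_{\tau+1},\zeta'_\tau)$.

For (b), suppose the assertion fails for some $\nu$, and write $k=k^\nu$. After adding idle variables we have $n_\tau=r^\nu_\tau+2$ for all $\tau\in C^\nu$. By Proposition 2.2 we may take

$$x_\tau=(\xi,\zeta_\tau,\theta_\tau),\qquad\theta_\tau\in\mathbb R^{r^\nu_\tau},$$

at these times, on all feasible trajectories.

For $p\in P^\nu$, let $w(p)$ be the point of $\operatorname{dom}\Phi$ given by (3.1) and

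$$a_{\tau j}=-\alpha_{\tau j}(\xi(p),\zeta_\tau(p)),\qquad b_{\tau j}=-\beta_{\tau j}(\xi(p),\zeta_\tau(p)).$$

Every entry of every maximum in (3.7) vanishes there. Choose a trajectory over $w(p)$ of cost at most $\Phi(w(p))+1$. Denote its $\theta$-components by $\theta_\tau(p)$, and the cost of its first $\tau$ stages by $c_\tau(p)$.

Now fix a line $\ell$ of direction $t$. For each $\tau$, the points $(\xi(p),\zeta_\tau(p))$ with $p\in\ell$ span a segment of slope $t_\tau$ in $\Omega^\nu$. By Proposition 3.1(a), the functions

$$\alpha_{\tau t_\tau}+h^\nu_{\tau t_\tau},\qquad \alpha_{\tau t_\tau}+\beta_{\tau t_\tau},\qquad \rho^\mu\quad(\mu\neq\nu) \tag{3.8}$$

are affine on this segment.

We obtain an affine minorant of $\Phi$ from (3.7) as follows. Drop the nonnegative term $(k-1)\rho^\nu$. Keep only the entry $i=j=t_\tau$ in each maximum. Replace each remaining convex function of $\xi$ or $(\xi,\zeta_\tau)$ by a supporting affine function at the midpoint of its segment. This last step changes nothing on the segments. The resulting minorant $\omega\cdot w+\omega_0$ therefore satisfies

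$$\Phi(w(p))-\omega\cdot w(p)-\omega_0=(k-1)(M_p+R_p)\quad\text{for }p\in\ell. \tag{3.9}$$

Apart from terms linear in the $\xi$ and $\zeta$ components, the partial sum $\sum_{\sigma\leq\tau}\omega_\sigma\cdot w_\sigma$ equals

$$a_{\tau t_\tau}+\sum_{\sigma<\tau}(a_{\sigma t_\sigma}+b_{\sigma t_\sigma}).$$

Along $\ell$, every $\zeta_\sigma(p)$ is affine in $\xi(p)$. In view of (3.8), the partial sum at $w(p)$ is thus $h^\nu_{\tau t_\tau}(\xi(p))$ plus an affine function of $\xi(p)$.

Proposition 2.1 now furnishes linear functions $W_{\tau\ell}$, for $\tau\in C^\nu$, with the following property. For every $p\in\ell$, the numbers

$$E_\tau=c_\tau(p)-h^\nu_{\tau t_\tau}(\xi(p))-W_{\tau\ell}\big(\theta_\tau(p),\xi(p),1\big)$$

are nonnegative and nondecreasing in $\tau$, and by (3.9) they are at most $(k-1)(M_p+R_p)+1$.

Having done this for all lines, fix $p$ and consider the family (2.6). In (2.2) take $s=s^p$, $c_\tau=c_\tau(p)/M_p$ and $\theta_\tau=\theta_\tau(p)/M_p$. These choices do not depend on $t$. Since

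$$0\leq h^\nu_{\tau t_\tau}(\xi(p))-s^p_\tau(t_\tau)M_p\leq R_p,$$

we get

$$E_\tau\leq M_p\,e_\tau(t)\leq E_\tau+R_p,$$

where $E_\tau$ refers to the line $\ell(p,t)$. Thus (2.3) holds with an error of at most $(kR_p+1)/M_p$, which is at most $\varepsilon^\nu$ by (3.3). The family (2.6) therefore accommodates $s^p$ at every $p$. This contradicts the choice of the patterns and proves (b).

For (c), select for each $\nu$ one time $\tau(\nu)\in C^\nu$ at which the stated inequality holds. Put

$$K_\tau=\{\nu\mid\tau(\nu)=\tau\},\qquad K'_\tau=\{\nu\mid\tau\in C^\nu,\ \tau(\nu)\neq\tau\}.$$

Each $\nu$ belongs to exactly $k^\nu-1$ of the sets $K'_\tau$. Hence $\Phi=\sum_\tau\Phi_\tau$ on $\operatorname{dom}\Phi$, where $\Phi_\tau$ is the $\tau$th maximum in (3.7) plus $\sum_{\nu\in K'_\tau}\rho^\nu$.

Fix $\tau$, and put $r=\min\{n_\tau-2,m\}$ and $j^*=\min\{j,r\}$. Introduce scalar variables $\vartheta_1,\dots,\vartheta_r$, with $\vartheta_0=0$, and define

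$$\Phi'_\tau=\max_{i,j}\Big\{a_{\tau i}+\vartheta_{j^*}+\sum_{\nu\in K_\tau}(\alpha^\nu_{\tau i}+\beta^\nu_{\tau j})+\sum_{\nu\in K'_\tau}(\alpha^\nu_{\tau i}+\rho^\nu)\Big\},$$

$$\Phi''_\tau=\max_j\Big\{b_{\tau j}-\vartheta_{j^*}+\sum_{\nu\in K'_\tau}\beta^\nu_{\tau j}\Big\}.$$

Both are polyhedral convex, by Proposition 3.2. Using the same $j$ in the two maxima shows that $\Phi'_\tau+\Phi''_\tau\geq\Phi_\tau$.

To obtain equality, take $\vartheta_l=\Theta_l-\Theta_0$, where

$$\Theta_l=\max_{j:\,j^*=l}\Big\{b_{\tau j}+\sum_{\nu\in K'_\tau}\beta^\nu_{\tau j}\Big\}.$$

Then $\Phi''_\tau=\Theta_0$. For $\nu\in K_\tau$ we have $m^\nu_\tau\leq r$, so $\beta^\nu_{\tau j}$ depends on $j$ only through $j^*$. It follows that $\Phi'_\tau=\Phi_\tau-\Theta_0$.

Take $x_\tau=(\xi,\zeta_\tau,\vartheta_1,\dots,\vartheta_r)$, adding idle variables if necessary. Let $f_\tau=\Phi''_{\tau-1}+\Phi'_\tau$, subject to the constraints that $x_{\tau-1}$ begin with $(\xi_\tau,\zeta'_{\tau-1})$ and that $x_\tau$ begin with $(\xi_\tau,\zeta_\tau)$. Terms and constraints referring to times $0$ and $N$ are omitted. This is a polyhedral realization with profile $n$. ∎

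## 4. The Attainable Sets of Profiles

Let $U$ be a nonempty upward closed subset of $\{2,3,\dots\}^{N-1}$. By Dickson's lemma it has finitely many minimal elements. By the distributive law it can then be described, within $\{2,3,\dots\}^{N-1}$, by finitely many conditions of the form

$$n_\tau\geq l_\tau\quad\text{for at least one }\tau\in C, \tag{4.1}$$

where $C$ is a nonempty set of times. Conditions having some $l_\tau\leq2$ are vacuous, so we suppose that all $l_\tau\geq3$.

THEOREM 4.1. *Suppose $U\subset\{2,3,\dots\}^{N-1}$ is described by finitely many conditions (4.1), each involving at most two times. Then there is a polyhedral convex function $\Phi$ with $\mathscr N(\Phi)=U$. Every element of $U$ is the profile of a polyhedral realization of $\Phi$.*

Proof. To each condition attach the test with $r_\tau=l_\tau-3$, $m_\tau=l_\tau-2$ and $\varepsilon$ as in Proposition 2.4. These tests are decisive. Since $r_\tau+3=m_\tau+2=l_\tau$, the necessary and the sufficient conditions in Theorem 3.3 both describe $U$. ∎

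COROLLARY 4.2. *For $N=3$, a subset of $\{2,3,\dots\}^2$ is the set of profiles of a proper convex function if and only if it is nonempty and upward closed. The function can always be taken polyhedral.*

Proof. Necessity was noted after Definition 1.1. For sufficiency, observe that there are only two times, so Theorem 4.1 applies. ∎

EXAMPLE 4.3. Let $N\geq3$ and $M\geq3$. For every pair of distinct times $\sigma,\tau$, impose the condition that $n_\sigma\geq M$ or $n_\tau\geq M$.

Theorem 4.1 gives a function whose state can be reduced to dimension two at any one chosen time, with dimension $M$ elsewhere. Yet in every convex realization, all the states but one have dimension at least $M$.

For $N=3$, the profiles $(2,M)$ and $(M,2)$ are possible, but $(M-1,M-1)$ is not. The size of the largest state needed thus admits no bound in terms of $N$ and the least dimensions at the separate times.

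THEOREM 4.4. *Let $U$ be any nonempty upward closed subset of $\{2,3,\dots\}^{N-1}$, and put $\kappa=N2^{N-2}$. There is a polyhedral convex function $\Phi$ with $\mathscr N(\Phi)\subset U$ such that, for every $n\in U$, the numbers*

$$n'_\tau=2+\kappa(n_\tau-2)$$

*form the profile of a polyhedral realization.*

Proof. To each condition (4.1) attach the test with $r_\tau=l_\tau-3$, $m_\tau=\kappa(l_\tau-2)$ and $\varepsilon=1/(N+1)$. Since $k\leq N-1$, we have $k2^{k-1}<\kappa$ and $\varepsilon<1/(k+1)$. The tests are therefore decisive, by Proposition 2.5.

Parts (a) and (b) of Theorem 3.3 give $\mathscr N(\Phi)\subset U$. If $n_\tau\geq l_\tau$, then $n'_\tau\geq m_\tau+2$, so part (c) gives the remaining assertion. ∎

EXAMPLE 4.5. Let $\mathscr K$ be any nonempty family of sets of times that is closed under passage to subsets, and let $M\geq3$. Apply Theorem 4.4 to the set of $n$ for which $\{\tau\mid n_\tau<M\}\in\mathscr K$.

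The states at a given set of times can then all be made two-dimensional exactly when that set belongs to $\mathscr K$. Otherwise one of them must have dimension at least $M$. For instance, it can happen that any $N-2$ of the $N-1$ states can be made two-dimensional together, while every realization has a state of dimension at least $M$.

REMARK 4.6. The phenomenon persists with scalar decisions. In Example 4.3, give each coordinate in (3.6) a period of its own, in the order written. Merging periods turns a realization of the new problem into one of the old, so some state still has dimension at least $M$.

On the other hand, suppose $n_\tau=2$ in the proof of Theorem 3.3(c). Then $\Phi'_\tau$ and $\Phi''_\tau$ are maxima of convex functions, each involving $(\xi,\zeta_\tau)$ and a single coordinate of $a_\tau$ or $b_\tau$. Such a maximum can be accumulated using one additional state variable as an upper bound. Hence dimension three suffices at any one chosen time of the new problem.

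REMARK 4.7. Two questions are not settled here. We have not classified the sets of profiles in which a dimension below two occurs. We also do not know whether the factor $\kappa$ can be removed when conditions involve three or more times.
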